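\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\sign}{\operatorname{sign}}

\title{Learning Binned Additive Models under\\Arbitrary Gaussian Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Efficient algorithms for sparse regression owe their fast rates to an assumption that the features are not too correlated. For linear models there is strong evidence that this assumption cannot be dropped. We show that it can be dropped once Gaussian features are binned. Let the correlation matrix be arbitrary, unknown and possibly singular. We give a polynomial-time algorithm that competes with any light-tailed additive step function having $K$ bounded jumps and $b$ bins per feature. Its excess risk is $Kb\log p\cdot\mathrm{polylog}(n)/n$, whether or not the model is correct. For bounded $b$ this is the minimax rate up to powers of $\log n$. A rank-based convex program has the same sample complexity in $K$, $b$ and $p$ under every Gaussian copula with unknown marginals. Both results rest on a dimension-free inequality for sparse combinations of Gaussian halfspaces. Finally, a connection to sparse PCA gives low-degree evidence that efficient algorithms cannot avoid the factor $b$.
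\end{abstract}

\section{Introduction}

Additive step functions are among the most interpretable nonlinear predictors. They are what one gets by boosting decision stumps, or by regressing on binned features:
\begin{equation}\label{model}
f(x)=\alpha_0+\sum_{k=1}^K\alpha_k\,\mathbf 1\{x_{j_k}>t_k\},\qquad x\in\R^p .
\end{equation}
Oymak, Mahdavi and Chen \cite{OMC} analyzed a fast algorithm that learns such a function from order $K\log p$ samples. They assume a bounded number of bins and \emph{independent} features. Exhaustive search needs no assumption on the dependence, but it takes time $p^{\Omega(K)}$. The known efficient methods with fast rates pay the inverse of a restricted eigenvalue, which can be arbitrarily small. This leads to our question: \emph{can a binned additive model be learned efficiently, at nearly the optimal rate, however strongly its features are correlated?}

For Gaussian dependence the answer is yes. Linear functions of many correlated features can cancel almost exactly, and such cancellations appear to be hard to find. A jump behaves differently. It can only be cancelled by jumps across nearby hyperplanes, and nearness is a property of two features. We prove that, in a precise sense, \emph{pairs} of features account for all the ill-conditioning of a binned Gaussian design.

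\medskip\noindent{\bf Contributions.} The structural result is the \emph{pair inequality} (Theorem \ref{thm:pair}). It does the work of a restricted eigenvalue condition and holds for every correlation matrix. From it we derive an oracle inequality with leading constant one and rate $\widetilde O(Kb\log p/n)$ for a greedy algorithm (Theorem \ref{thm:fast}). When the marginals are unknown, a convex program reaches excess risk $\varepsilon$ from $\widetilde O(Kb\log p/\varepsilon^2)$ samples (Theorem \ref{thm:rank}). Theorem \ref{thm:low} is a low-degree lower bound that matches $Kb$ up to logarithms on equal-width grids. To our knowledge, for arbitrary Gaussian correlations no polynomial-time method was known to achieve either the $1/n$ rate or a sample size nearly linear in $K$, even with two bins.

\subsection{Related work}

The closest statistical result is the oracle inequality of Alaya et al.\ \cite{ABGG} for binned features. Its rate is $K\log(pb)/(\kappa^2n)$, where $\kappa$ is a restricted eigenvalue. Fast rates for general additive models similarly require a compatibility condition \cite{MGB,TZ}. Guo and Zhang \cite{GZ} verify such conditions under a Gaussian copula, with the smallest eigenvalue of the latent correlation matrix as the constant. Without these conditions, the usual Lasso bound is of order $\sum_k|\alpha_k|\sqrt{\log p/n}$. For jumps of unit size it requires $K^2\log p$ samples.

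For linear regression, evidence that design assumptions are needed appears in \cite{ZWJ}, and for Gaussian designs in \cite{BDT,KKMR24}. Positive results cover covariances with few outlying eigenvalues \cite{KKMR23} and randomly chosen supports \cite{CMS}. Here both the covariance and the support are worst case.

We use several existing ideas. Enlarging the dictionary so that sparse predictors have small $\ell_1$ norm is the feature adaptation approach of \cite{KKMR23}. Hermite expansions and Hadamard powers are standard tools for bounding Gram matrices of nonlinear features when the directions are separated \cite{OS}. Related inequalities in fixed dimension occur in halfspace discrepancy theory \cite{Alex}. We allow any dimension and assume no separation. Lemma \ref{lem:rank} localizes the rank argument behind Vyb\'iral's variant of Schur's product theorem \cite{Vyb}. Our greedy analysis follows the pattern of \cite{SSZ}, and our synthetic rows resemble mixup \cite{mixup}. The hard instance adapts the negative spike construction of \cite{BDT,KKMR24}.

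\medskip\noindent{\bf Notation.} We write $\|g\|=(\E g(x)^2)^{1/2}$ and $\Rc(g)=\E(y-g(x))^2$. The average over the sample is $P_n$. The letters $c,C,C_0,\dots$ denote positive absolute constants, and $n$ is larger than an absolute constant.

\section{Pairwise Greedy Binned Regression}

We observe $n$ independent copies of $(x,y)$. The following is our only assumption on their law.

\begin{assumption}\label{assume}
$x\sim N(0,\Sigma)$ for an unknown correlation matrix $\Sigma$, and $\E e^{|y|}\le4$.
\end{assumption}

\noindent{\bf Feature binning.} All features are cut at the points of one grid.

\begin{definition}
A \emph{grid of resolution} $b\ge2$ is a set $\Gc=-\Gc\subset[-b,b]$ whose points are at least $1/b$ apart. A \emph{binned function with $K\ge1$ jumps} has the form \eqref{model} with every $t_k\in\Gc$. Its \emph{variation} is $V=\sum_{k=1}^K|\alpha_k|$.
\end{definition}

The boundaries of $b$ bins of equal probability form such a grid, since the normal density is below $1$. If feature $j$ has $b_j\le b$ such bins, the union of the boundaries is a grid of resolution $b^2$.

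\medskip\noindent{\bf Atoms and pairs.} We split each step into its even and odd parts. A \emph{type} is one of the functions
\[
F(z)=\mathbf 1\{|z|>t\}\quad(t\in\Gc,\ t>0),\qquad F(z)=\sign(z)\mathbf 1\{|z|>t\}\quad(t\in\Gc,\ t\ge0).
\]
The \emph{atoms} are the constant $1$ and the functions $F(x_j)$, indexed by $(F,j)$. Let $f_a$ be the combination of atoms with coefficient vector $a$. A binned function almost surely equals some $f_{a^*}$ with at most $2K$ nonconstant atoms, whose coefficients have $\ell_1$ norm at most $V$. A vector $e$ is \emph{elementary} if it is the coordinate vector of a nonconstant atom, or the sum or difference of two distinct such vectors of the same type.

\medskip\noindent{\bf The objective.} Let $B=20\log n$, and let $\bar z$ denote $z$ clipped to $[-B,B]$. We split the squared loss as $(z-\bar y)^2=\ell(z,y)+\rho(z)$, where
\[
\ell(z,y)=(\bar z-\bar y)^2+2(\bar z-\bar y)(z-\bar z),\qquad \rho(z)=(z-\bar z)^2 .
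\]
Both parts are convex in $z$ with $2$-Lipschitz derivatives. Also $\ell$ is $4B$-Lipschitz in $z$, and $\ell\ge(\bar z-\bar y)^2$.

The part $\rho$ may be concentrated on events too rare to appear in the sample. However, it involves no labels, so we can estimate it from synthetic rows. Form $\lfloor n/d\rfloor$ disjoint blocks of $d=\lceil C_0\log^2n\rceil$ feature rows. From each block $x^{(1)},\dots,x^{(d)}$, generate $n^5$ rows $d^{-1/2}\sum_i\pm x^{(i)}$ with fresh uniform signs. Each has law $N(0,\Sigma)$. Let $Q_n$ be the average over all synthetic rows, and put
\[
\Lc(a)=P_n\ell(f_a,y)+Q_n\rho(f_a)+n^{-2}\|a\|_2^2,\qquad H(e)=P_nf_e^2+Q_nf_e^2+n^{-2}\|e\|_2^2 .
\]
Since $\Lc(a+ue)\le\Lc(a)+u\langle\nabla\Lc(a),e\rangle+u^2H(e)$, a step along $e$ can lower $\Lc$ by at least
\[
\mathrm{gain}(a,e)=\langle\nabla\Lc(a),e\rangle^2/(4H(e)).
\]

\begin{center}\fbox{\parbox{0.92\textwidth}{
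{\bf Algorithm 1: Pairwise Greedy Binned Regression}\\[2pt]
{\bf Input:} the sample and the grid. Set $\mu=\log^2n\,\log(np)/n$ and $\gamma=C_1\mu$.\\
{\bf Initialization:} $S_0=\{\text{constant atom}\}$.\\
{\bf For} $t=0,1,2,\dots$\\
\hspace*{1.5em}Let $a_t$ minimize $\Lc$ over vectors supported on $S_t$.\\
\hspace*{1.5em}Let $e_t$ maximize $\mathrm{gain}(a_t,e)$ over elementary $e$, and let $g_t$ be the maximum.\\
\hspace*{1.5em}If $g_t\le\gamma$, {\bf output} $\hat f=f_{a_t}$. Otherwise set $S_{t+1}=S_t\cup\operatorname{supp}(e_t)$.
}}\end{center}

The algorithm does not use $K$, $V$ or $\Sigma$, and its output is again a binned function.

\section{Main results}

We address two questions.
\begin{itemize}
\item Which property of a binned design survives arbitrary correlations?
\item What does this property guarantee for efficient algorithms?
\end{itemize}
No eigenvalue bound survives. If $x_1,x_2$ have correlation $\cos\theta$, then $\|\sign x_1-\sign x_2\|^2=4\theta/\pi$. The following inequality does survive. In our application $\varphi$ is a gradient, $S$ is the selected set, and $T$ holds the atoms of the target that are still missing.

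\begin{theorem}[Pair inequality]\label{thm:pair}
Let $x\sim N(0,\Sigma)$ for any correlation matrix $\Sigma$. Let $S,T$ be disjoint sets of atoms with the constant in $S$. Let $\delta>0$ and $N\ge\max(b,|S\cup T|,1/\delta)$. Suppose that $\varphi\in\R^{S\cup T}$ vanishes on $S$, and that
\[
|\langle\varphi,e\rangle|\le\|f_e\|+\delta\quad\text{for every elementary $e$ supported in }S\cup T .
\]
Then for every $a\in\R^{S\cup T}$,
\[
\langle\varphi,a\rangle\le C\Big(\sqrt{b|T|}\,\log^{5/4}\!N\,\|f_a\|+\delta\|a_T\|_1+N^{-10}\|a\|_1\Big).
\]
\end{theorem}

Neither $p$ nor $\Sigma$ appears in the constants. The size of $S$ enters only through a logarithm, so the greedy algorithm does not slow down as $S$ grows.

The proof, in Appendix A, has three steps. At Hermite degrees above roughly $b^2$, atoms of different types are almost orthogonal. Within one type, degree $m$ resolves directions up to an angle of about $m^{-1/2}$, and a rank argument bounds the contribution of this scale using $|T|$ alone. Finally, at this scale $\varphi$ varies by about $m^{-1/4}$. That is also the norm of the part of a step above degree $m$, so all scales contribute equally.

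\subsection{Convergence analysis and statistical guarantees}

\begin{theorem}[Fast rate for every correlation matrix]\label{thm:fast}
There are absolute constants $C_0,C_1,C$ with the following property. Let Assumption \ref{assume} hold. Let $f$ be a binned function with $K$ jumps, variation $V$ and $\E e^{|f(x)|}\le4$. If
\[
n\ge n_0:=C\,(Kb+V)\log^6n\,\log(np),
\]
then with probability at least $1-1/n$ the output of Algorithm 1 satisfies
\[
\Rc(\hat f)\le\Rc(f)+\frac{n_0}{n}.
\]
If moreover $f(x)=\E[y\mid x]$, then on the same event the number of iterations and the number of jumps of $\hat f$ are at most $C(Kb+V)\log^4n$.
\end{theorem}

The proof is in Appendix B. Some remarks help to place the result.
\begin{itemize}
\item Bounded jumps give $V=O(K)$. For bounded $b$ the rate is then $K\log p/n$ up to powers of $\log n$. Even for $\Sigma=I$ and two bins, the standard Fano argument \cite{RWY} rules out a rate better than $K\log(p/K)/n$.
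\item If $f=\E[y\mid x]$, the tail condition on $f$ follows from Jensen's inequality, and the conclusion reads $\|\hat f-f\|^2\le n_0/n$.
\item In the notation of \cite{OMC}, $K\le s_Gs_L$. For bounded jumps and bins we thus match their sample size, up to logarithms, without independence. They bound the parameter error in proportion to the noise. We bound prediction error relative to the scale of $y$, and the parameters need not be identifiable.
\end{itemize}

Algorithm 1 uses the Gaussian coordinates to form synthetic rows. Suppose now that we observe only $\tilde x_j=M_j(x_j)$, for unknown strictly increasing maps $M_j$. This is the Gaussian copula model, which includes all independent continuous features. Take three independent samples of size $n$, and put $\delta=\sqrt{\log(np)/n}$.
\begin{itemize}
\item Let $\mathcal D$ consist of the constant and all signed sums of at most four stumps $\mathbf 1\{\tilde x_j>z\}$ or $\mathbf 1\{\tilde x_j<z\}$, where $z$ is a value of feature $j$ in the first sample.
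\item On the second sample, compute the weights $\hat w(\psi)=(P_n\psi^2)^{1/2}+\delta$ for $\psi\in\mathcal D$.
\item On the third sample, let $\hat g$ minimize $P_n\ell(g,y)$ over $g=\sum_\psi c_\psi\psi$ with $\sum_\psi|c_\psi|\hat w(\psi)\le R$. Let $\hat f$ be $\hat g$ clipped to $[-B,B]$.
\end{itemize}
This convex program uses the features only through their ranks, and it does not use the grid.

\begin{theorem}[Unknown marginals]\label{thm:rank}
Let the latent pair $(x,y)$ satisfy Assumption \ref{assume}. Let $f$ be any binned function with $K$ jumps and variation $V$, and let $n\ge\max(Kb+V,\log(np))$. If $R\ge C(\sqrt{Kb}\log^{5/4}n+\delta V)$, then with probability at least $1-1/n$,
\[
\Rc(\hat f)\le\Rc(f)+CR\,\log n\,\sqrt{\log(np)/n}.
\]
\end{theorem}

The proof is in Appendix C.

\subsection{Runtime analysis}

We have $0\le\Lc(a_t)\le\Lc(0)\le B^2$, and each completed iteration lowers $\Lc$ by at least $\gamma$. So Algorithm 1 runs for $O(n)$ iterations. Each one scans $O(p^2|\Gc|)$ elementary vectors and solves a convex quadratic program of size $\mathrm{poly}(n)$. The program of Theorem \ref{thm:rank} has $O((np)^4)$ variables. Both methods therefore run in polynomial time, with an exponent independent of $K$. The exponents are large, and we make no claim of practicality.

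\section{Connection to sparse PCA}

Exhaustive search needs only $\widetilde O(K\log(pb))$ samples, so the factor $b$ is not a statistical necessity. But a fine staircase imitates a linear function, and this lets us hide a sparse negative spike in the design.

Let $s\ge b^2$ and $p\ge s^3$. Let $\Gc$ be the multiples of $1/b$ in $[-4\sqrt{\log b},4\sqrt{\log b}]$, and put $K=s|\Gc|$. Set $\kappa=C_2\log b/b$ and $\beta=(1-\kappa^2)/(1-1/s)$. Under the \emph{null} law, $(x,y)\sim N(0,I_{p+1})$. Under the \emph{planted} law, we draw once a uniformly random $s$-sparse vector $v$ with nonzero entries $\pm s^{-1/2}$, and then sample
\[
x\sim N\big(0,\ I-\beta(vv^\top-\operatorname{diag}(vv^\top))\big),\qquad y=\big(\langle v,x\rangle/\kappa+\zeta\big)/\sqrt2,
\]
where $\zeta$ is an independent standard normal variable.

\begin{theorem}\label{thm:low}
For a suitable $C_2$ and all large $b$, the following hold.
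\begin{enumerate}
\item[(i)] For each $v$, Assumption \ref{assume} holds, and some binned $f$ with $K$ jumps has $V\le K$, $\E e^{|f|}\le4$ and $\Rc(f)\le0.55$. Under the null law every predictor has risk at least $1$.
\item[(ii)] If $n\le cKb/\log^{5/2}b$, then every polynomial $q$ of degree at most $s/b^2$ in the $n$ samples satisfies
\[
|\E_{\rm planted}\,q-\E_{\rm null}\,q|\le Cs^{-1/2}\sqrt{\operatorname{Var}_{\rm null}q}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix D. By (i), a learner with excess risk $0.1$ distinguishes the two laws through its clipped loss on a few held-out samples. If $s\ge b^{2+\varepsilon}$ and $p=s^3$, the degree in (ii) is a positive power of $p$. In the low-degree framework \cite{KWB}, this indicates that the sample size $Kb$ is optimal for efficient algorithms, up to logarithms. It is evidence of hardness, and it does not prove hardness for all algorithms.

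\section{Conclusions}

For Gaussian features, binning replaces the condition number in the sample complexity of efficient sparse regression by the resolution of the grid. Three questions remain open.

$\bullet$ {\bf Free thresholds.} Our targets jump on a common grid. Is a rate $\mathrm{poly}(K,\log(np))/n$ efficiently attainable for arbitrary thresholds?

$\bullet$ {\bf Fast rates from ranks.} Theorem \ref{thm:rank} has rate $n^{-1/2}$. Can the rate $1/n$ be reached without knowing the marginals?

$\bullet$ {\bf Equal-probability bins.} Theorem \ref{thm:low} uses bins of equal width. We do not know whether the factor $b$ is needed for bins of equal probability.

\appendix
\section{Proof of Theorem \ref{thm:pair}}

Put $L=\lceil30\log N\rceil$. For a type $F$ with threshold $t$, put $w=e^{-t^2/2}$. Expand $F=\sum_kF_kh_k$ in orthonormal Hermite polynomials. For jointly Gaussian standard variables $X,Y$ with correlation $r$, recall that $\E h_k(X)h_l(Y)=r^k\mathbf 1\{k=l\}$.

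\subsection{Hermite spectrum of a step}

\begin{lemma}\label{lem:step}
(i) $\E F(X)^2\le w$. If $r=\cos\theta$ with $\theta\in[0,\pi/2]$, then $\E(F(X)-F(Y))^2\le2w\theta$.

(ii) For $m\ge b^2$, we have $\sum_{k\ge m}F_k^2\ge cw/\sqrt m$.
\end{lemma}

\begin{proof}
The first claim is the Gaussian tail bound. The derivative of a bivariate normal orthant probability with respect to $r$ is the density at its corner. Integrating from $r=1$ gives
\[
\Pr(X\le t<Y)=\frac w{2\pi}\int_0^\theta e^{-t^2\tan^2(\alpha/2)/2}\,d\alpha,\qquad
\Pr(X<-t,\,Y>t)=\frac w{2\pi}\int_0^\theta e^{-t^2\cot^2(\alpha/2)/2}\,d\alpha .
\]
Since $F=\mathbf 1\{z>t\}\pm\mathbf 1\{z<-t\}$, the first formula proves (i).

Let $\theta\le1/b$. If $t>0$, then $1/(2b)\le t\le b$ by the definition of a grid. Also $\tan(\alpha/2)\le0.52/b$. So the first integrand is at least $0.87$ and the second is at most $0.64$. Hence $\Pr(|X|\le t<Y)\ge cw\theta$, which gives $\E(F(X)-F(Y))^2\ge cw\theta$. For $t=0$ this lower bound follows from the first formula alone.

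Define $\nu(\tau)=\sum_kF_k^2(1-e^{-\tau k})$. It equals $\frac12\E(F(X)-F(Y))^2$ when $\cos\theta=e^{-\tau}$. For $\tau\le1$ we have $\sqrt\tau\le\theta\le\sqrt{2\tau}$. Thus $\nu(\tau)\le Cw\sqrt\tau$ for $\tau\le 1$, and $\nu(\tau)\ge cw\sqrt\tau$ for $\tau\le1/(2b^2)$. For $k<m$ and $0<\eta\le1/2$, we have $1-e^{-\eta k/m}\le2\eta(1-e^{-k/m})$. Therefore
\[
\sum_{k\ge m}F_k^2\ge\nu(\eta/m)-2\eta\,\nu(1/m)\ge(c\sqrt\eta-2C\eta)\,w/\sqrt m .
\]
Take $\eta$ to be a small absolute constant.
\end{proof}

\subsection{Different types decouple}

Extend $a$ by zero outside $S\cup T$. Put $\sigma=1/(16b^2L^2)$ and $q_k=(1-e^{-\sigma k})^L$. Define
\[
A_{F,k}^2=\sum_{i,j}a_{F,i}\,a_{F,j}\,(\Sigma_{ij})^k\ \ge0,\qquad E_F=\sum_kq_kF_k^2A_{F,k}^2 .
\]

\begin{lemma}\label{lem:decouple}
$\sum_FE_F\le\|f_a\|^2+4e^{-L}\|a\|_1^2$.
\end{lemma}

\begin{proof}
The components of $f_a$ of different Hermite degrees are orthogonal. Since $q_0=0$ and $0\le q_k\le1$,
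\[
\|f_a\|^2\ge\sum_{(F,i),(G,j)}a_{F,i}\,a_{G,j}\sum_kq_kF_kG_k(\Sigma_{ij})^k .
\]
It suffices to show that $|\sum_kq_kF_kG_kr^k|\le4e^{-L}$ for distinct types $F,G$ and $|r|\le1$. The sum is zero if their parities differ. Otherwise we may assume $r\ge0$.

If $r\le e^{-\sigma L}$, then $q_kr^k\le(\sigma ke^{-\sigma k})^L\le e^{-L}$, and $\sum_k|F_kG_k|\le1$.

If $r>e^{-\sigma L}$, let $W(u)=\E F(X)G(Y)$ at correlation $u$. The sum equals
\[
\sum_{l=0}^L(-1)^l\binom Ll\big(W(re^{-\sigma l})-W(1)\big).
\]
Now $W(1)-W(u)=\frac12\E[(F(X)-F(Y))(G(X)-G(Y))]$. The product vanishes unless both $F$ and $G$ jump between $X$ and $Y$. Their thresholds differ, so this requires $|X-Y|\ge1/b$. For $u\ge e^{-2\sigma L}$ we have $\operatorname{Var}(X-Y)\le4\sigma L$. Hence $|W(1)-W(u)|\le2\Pr(|X-Y|\ge1/b)\le4e^{-2L}$. The sum is therefore at most $4\cdot2^Le^{-2L}\le4e^{-L}$ in absolute value.
\end{proof}

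\subsection{A rank bound within one type}

Fix a type $F$ and drop it from the subscripts of $a$, $\varphi$ and $A$. Let $S_F$ and $T_F$ be the sets of features $j$ with $(F,j)$ in $S$ and in $T$, respectively. Put $I=S_F\cup T_F$. We may assume that $T_F$ is nonempty. Choose unit vectors $u_j\in\R^p$ with $\langle u_i,u_j\rangle=\Sigma_{ij}$, and put $\theta_{ij}=\arccos|\Sigma_{ij}|$. Let $\tilde u_j=u_j$ if $F$ is odd, and $\tilde u_j=1\in\R$ if $F$ is even.

We introduce an auxiliary experiment. Let $\xi_1,\xi_2,\dots$ be independent $N(0,I_p)$ vectors, and put $v_j^{(m)}=\prod_{l\le m}\langle\xi_l,u_j\rangle$. Then $\E v_i^{(m)}v_j^{(m)}=(\Sigma_{ij})^m$. Let $\Pr_j$ and $\E_j$ refer to the law under which the $\xi_l$ are independent, with density $\langle\xi,u_j\rangle^2$ relative to $N(0,I_p)$. On the first $m$ vectors its density is $(v_j^{(m)})^2$.

Let $\hat\jmath_m$ maximize $|v_i^{(m)}|$ over $i\in I$, with ties broken by index. Then
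\begin{equation}\label{mle}
\Pr\nolimits_j(\hat\jmath_m=i)\le\E|v_i^{(m)}v_j^{(m)}|=(\E|x_ix_j|)^m\le e^{-m\theta_{ij}^2/10}.
\end{equation}
The last step uses, with $\theta=\theta_{ij}$ and $\sin\alpha\ge2\alpha/\pi$,
\[
\E|x_ix_j|=\tfrac2\pi\big(\sin\theta+(\tfrac\pi2-\theta)\cos\theta\big)=1-\tfrac2\pi\int_0^\theta(\tfrac\pi2-\alpha)\sin\alpha\,d\alpha\le1-\frac{\theta^2}{3\pi}.
\]

\begin{lemma}\label{lem:rank}
Let $m\ge L/\sigma$ be an integer. Let $\Psi$ be a bounded function of $\xi_1,\dots,\xi_m$ with values in the same space as the $\tilde u_j$. Then
\[
\Big|\sum_{j\in T_F}a_j\,\E_j\langle\Psi,\tilde u_j\rangle\Big|\le Cm^{1/4}\|\Psi\|_\infty\sqrt{|T_F|E_F/w}+\sum_{j\in S_F}|a_j|\,(\E_j|\Psi|^2)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $k\ge2m$ have the parity of $F$, and write $v_j=v_j^{(\lfloor k/2\rfloor)}$. In the Gaussian $L^2$ space, let $\Pi$ be the orthogonal projection onto the span of $\{v_j:j\in T_F\}$. Consider the operators
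\[
\mathbf A:\ h\mapsto\sum_{j\in I}a_j\langle h,v_j\rangle\,v_j\tilde u_j,\qquad \mathbf B:\ h\mapsto(\Pi h)\,\Psi .
\]
Their Hilbert--Schmidt norms satisfy $\|\mathbf A\|_{HS}=A_k$ and $\|\mathbf B\|_{HS}\le\sqrt{|T_F|}\,\|\Psi\|_\infty$. Their inner product is
\[
\sum_{j\in I}a_j\,\E\big[\langle\Psi,\tilde u_j\rangle\,v_j\,\Pi v_j\big].
\]
For $j\in T_F$ we have $\Pi v_j=v_j$, so the expectation equals $\E_j\langle\Psi,\tilde u_j\rangle$. For $j\in S_F$ its absolute value is at most $(\E_j|\Psi|^2)^{1/2}$, because $\Pi v_j$ has norm at most $1$. Cauchy--Schwarz now gives the claim with first term $\sqrt{|T_F|}\,\|\Psi\|_\infty\inf_kA_k$, the infimum being over all $k$ as above.

For these $k$ we have $q_k\ge(1-e^{-L})^L\ge1/2$. For the other parity, $F_k=0$. So Lemma \ref{lem:step}(ii) gives $E_F\ge cwm^{-1/2}\inf_kA_k^2$, which finishes the proof.
\end{proof}

\subsection{Summing over scales}

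We claim that
\begin{equation}\label{onetype}
\sum_{j\in T_F}a_j\varphi_j\le C\Big(L^{5/4}\sqrt{b|T_F|E_F}+\delta\sum_{j\in T_F}|a_j|+e^{-L}\sum_{j\in I}|a_j|\Big).
\end{equation}
The hypothesis on $\varphi$ gives $|\varphi_j|\le\sqrt w+\delta$. So the claim is immediate if $\delta>\sqrt w$. Assume $\delta\le\sqrt w$, and put $\Phi_j=\varphi_j\tilde u_j$. Then
\begin{equation}\label{holder}
|\Phi_j|\le2\sqrt w,\qquad|\Phi_i-\Phi_j|\le5\sqrt{w\theta_{ij}}+\delta,\qquad\Phi_j=0\ \text{ for }j\in S_F .
\end{equation}
To see the middle bound, choose $\epsilon=\pm1$ with $\epsilon\Sigma_{ij}\ge0$. Apply the hypothesis and Lemma \ref{lem:step}(i) to the elementary vector with $f_e=F(x_i)-F(\epsilon x_j)$. For even $F$ this gives the bound directly. For odd $F$ it bounds $|\varphi_i-\epsilon\varphi_j|$, and we add $|\varphi_j|\,|u_i-\epsilon u_j|\le2\sqrt w\,\theta_{ij}$.

Define
\[
m_s=2^s\lceil L/\sigma\rceil,\qquad r_s=\sqrt{40L/m_s},\qquad\varepsilon_s=\sqrt{wr_s}\le2^{-s/4}.
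\]
Let $s_*$ be the first $s\ge0$ with $\varepsilon_s\le\delta$. Since $\delta\ge1/N$, we have $s_*\le L$. Let $Y_s=0$ if $\hat\jmath_{m_s}$ is within angle $r_s$ of some element of $S_F$. Otherwise let $Y_s=\Phi_{\hat\jmath_{m_s}}$.

For $j\in I$, let $\Omega_j$ be the event that $\hat\jmath_{m_s}$ is within angle $r_s$ of $j$ for all $s\le s_*$. By \eqref{mle},
\[
\Pr\nolimits_j(\Omega_j^c)\le(L+1)Ne^{-4L}\le e^{-2L}.
\]
On $\Omega_j$, \eqref{holder} gives $|Y_s-\Phi_j|\le10\varepsilon_s+2\delta$. Hence $|Y_s-Y_{s-1}|\le24\varepsilon_{s-1}$ there, for $1\le s\le s_*$. If $j\in S_F$, all $Y_s$ vanish on $\Omega_j$. Put
\[
\Psi_0=Y_0,\qquad\Psi_s=(Y_s-Y_{s-1})\,\mathbf 1\{|Y_s-Y_{s-1}|\le24\varepsilon_{s-1}\}\quad(1\le s\le s_*).
\]
Then $\sum_s\|\Psi_s\|_\infty\le C$, and $\sum_s\Psi_s=Y_{s_*}$ on every $\Omega_j$. Consequently
\begin{align*}
\Big|\varphi_j-\sum_s\E_j\langle\Psi_s,\tilde u_j\rangle\Big|&\le12\delta+Ce^{-2L}&&(j\in T_F),\\
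(\E_j|\Psi_s|^2)^{1/2}&\le e^{-L}\|\Psi_s\|_\infty&&(j\in S_F).
\end{align*}
Apply Lemma \ref{lem:rank} to each $\Psi_s$ with $m=m_s$. The factor $m_s^{1/4}\|\Psi_s\|_\infty/\sqrt w$ is at most $C\sqrt b\,L^{3/4}$ for $s=0$, and at most $CL^{1/4}$ for $s\ge1$. Summing over $s\le s_*\le L$ proves \eqref{onetype}.

Finally, sum \eqref{onetype} over the types. By Cauchy--Schwarz and Lemma \ref{lem:decouple},
\[
\sum_F\sqrt{|T_F|E_F}\le\sqrt{|T|}\,\big(\|f_a\|+2e^{-L/2}\|a\|_1\big).
\]
Since $\sqrt{b|T|}\le N$ and $e^{-L/2}\le N^{-15}$, the theorem follows. \qed

\section{Proof of Theorem \ref{thm:fast}}

We choose $C_0$ first, then $C_1\ge1$, and then the constant in $n_0$. The constants $c,C$ below do not depend on $C_1$. Since $n\ge n_0$, we have $Kb+V\le n$ and $\gamma\le1$.

\subsection{Synthetic rows detect rare events}

\begin{lemma}\label{lem:mix}
Let $C_0$ be large enough. If a function $G$ satisfies $0\le G\le9n^4\,\E G(x)$, then $Q_nG\ge0.99\,\E G(x)$ with probability at least $1-e^{-cn/d}$.
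\end{lemma}

\begin{proof}
Normalize $\E G=1$ and put $M=9n^4$. Given their signs, two synthetic rows $x',x''$ from one block are $r$-correlated copies of $x$. Here $r$ is an average of $d$ independent signs. Gaussian hypercontractivity \cite[Chapter 11]{OD} states that $\E[G(x')G(x'')\mid r]\le\|G\|_{L^{1+|r|}}^2$. The right side is at most $M^{2|r|}$. So the average $Z$ of $G$ over the synthetic rows of one block has $\E Z=1$ and
\[
\operatorname{Var}Z\le M/n^5+\E M^{2|r|}-1\le9/n+C\log M/\sqrt d ,
\]
since $\sqrt d\,r$ is subgaussian and $d\ge\log^2M$. For large $C_0$, Chebyshev's inequality gives $\Pr(Z<0.995)\le0.001$. The blocks are independent. By Hoeffding's inequality, with probability $1-e^{-cn/d}$ at least a $0.995$ fraction of them have $Z\ge0.995$.
\end{proof}

\subsection{Uniform bounds}

Write $f=f_{a^*}$. Since $\E|f|\le2$, the intercept of $a^*$ is at most $V+2$ in absolute value. So $\|a^*\|_1\le2V+2$.

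Let $\mathcal A$ be the set of vectors with $\|a\|_2\le3n$ that use at most $18/\gamma$ nonconstant atoms. Let $k(a)$ be one plus the number of nonconstant atoms used, and let $D(a)=\|f_a-\bar f\|$. On $\mathcal A$ we have $k(a)\le n$ and $|f_a|\le\|a\|_1\le3n^{3/2}$.

\begin{lemma}\label{lem:event}
With probability at least $1-1/n$, all of the following hold.
\begin{enumerate}
\item[(i)] $P_n\bar y^2\le9$, and $|f|\le B$ at every real and synthetic row.
\item[(ii)] $H(e)\le C(\|f_e\|^2+\mu)$ for every elementary $e$.
\item[(iii)] For every $a\in\mathcal A$, each of the quantities
\[
(\E-P_n)\big[\ell(f_a,y)-\ell(\bar f,y)\big],\qquad(\E-P_n)(\bar f_a-\bar f)^2,\qquad(\E-Q_n)\rho(f_a)
\]
is at most $D(a)^2/100+Ck(a)\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), use $\E y^2\le8$ with Hoeffding's inequality, and $\Pr(|f|>B)\le4n^{-20}$ with a union bound. For (ii), apply Bernstein's inequality to the independent real rows and to the independent block averages of $f_e^2\in[0,4]$. There are at most $(np)^C$ elementary vectors.

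For (iii), round the coefficients toward zero to multiples of $n^{-10}$. This keeps $a$ in $\mathcal A$, and changes the three quantities and $D(a)^2$ by at most $1/n$. At most $(np)^{Ck}$ rounded vectors have $k(a)\le k$.

The one-sided Bernstein inequality \cite[Proposition 2.14]{Wai} implies that if $Z\ge-M$, then $(\E-P_n)Z\le\sqrt{2u\E Z^2/n}+Mu/n$ with probability at least $1-e^{-u}$. The first two variables in (iii) are at least $-4B^2$ and have second moment at most $16B^2D(a)^2$. Take $u=Ck(a)\log(np)$, apply the AM--GM inequality, and take a union bound.

For the third quantity, note that $\rho(f_a)\le9n^3$ and $\E\rho(f_a)\le D(a)^2$. The claim is trivial if $\E\rho(f_a)\le1/n$. Otherwise Lemma \ref{lem:mix} applies. The number of rounded vectors is at most $(np)^{C/\gamma}=\exp(Cn/(C_1\log^2n))$. For large $C_1$ this is at most $e^{cn/(2d)}$, so the union bound succeeds.
\end{proof}

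We work on this event. Put $\Delta(a)=\Lc(a)-\Lc(a^*)$. We derive two inequalities for $a\in\mathcal A$.

First, $\|y-\bar y\|$ and $\|f-\bar f\|$ are at most $3n^{-10}$. So, up to an error of $1/n$, $\Rc(f_a)-\Rc(f)$ equals $\E[\ell(f_a,y)-\ell(\bar f,y)]+\E\rho(f_a)$. Also $n^{-2}\|a^*\|_2^2\le C(V+1)/n$. By (i) and (iii),
\begin{equation}\label{risk}
\Rc(f_a)-\Rc(f)\le\Delta(a)+D(a)^2/50+C(k(a)+V)\mu .
\end{equation}

Second, for $|z'|\le B$ a direct calculation gives
\[
\ell(z',y)-\ell(z,y)-\partial_z\ell(z,y)(z'-z)=(z'-\bar z)^2,\qquad\rho(z')-\rho(z)-\rho'(z)(z'-z)\ge\rho(z).
\]
Apply this with $z=f_a$ and $z'=f$ at every row. Then use (iii) and $D(a)^2\le2\|\bar f_a-\bar f\|^2+2\E\rho(f_a)$ to get
\begin{equation}\label{convex}
\langle\nabla\Lc(a),a-a^*\rangle-\Delta(a)\ \ge\ P_n(\bar f_a-\bar f)^2+Q_n\rho(f_a)\ \ge\ 0.48\,D(a)^2-Ck(a)\mu .
\end{equation}

\subsection{Analysis of the iterations}

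Since $n^{-2}\|a_t\|_2^2\le\Lc(a_t)\le9-t\gamma$, every iterate lies in $\mathcal A$, with $k(a_t)\le|S_t|\le2t+1\le n$. Write $\Delta_t=\Delta(a_t)$ and $D_t=D(a_t)$. Put $\Lambda^2=Kb\log^{5/2}n$ and $\Gamma=\Lambda^2+V$.

The gradient $\nabla\Lc(a_t)$ vanishes on $S_t$. By the definition of $g_t$ and Lemma \ref{lem:event}(ii), every elementary $e$ satisfies
\[
|\langle\nabla\Lc(a_t),e\rangle|\le C\sqrt{g_t}\,(\|f_e\|+\sqrt\mu).
\]
Apply Theorem \ref{thm:pair} to the rescaled gradient and the vector $a_t-a^*$. Take $S=S_t$, $T=\operatorname{supp}(a^*)\setminus S_t$, $\delta=\sqrt\mu$ and $N=4n$. On $T$ the vector $a_t-a^*$ equals $-a^*$, so its $\ell_1$ norm there is at most $V$. We obtain
\[
\langle\nabla\Lc(a_t),a_t-a^*\rangle\le C\sqrt{g_t}\,\big(\Lambda D_t+\sqrt\mu\,(V+1)\big).
\]
Together with \eqref{convex} and AM--GM, this gives a constant $C_3\ge1$ such that
\begin{equation}\label{key}
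\Delta_t+D_t^2/4\le C_3\big(\Gamma g_t+(\Gamma+t)\mu\big).
\end{equation}

Let $t_0=\lceil C_3\Gamma\log n\rceil$ and $\eta=C_3(\Gamma+t_0)\mu$. Whenever the algorithm continues, $\Delta_{t+1}\le\Delta_t-g_t$. So for $t<t_0$, \eqref{key} yields linear convergence:
\[
\Delta_{t+1}-\eta\le\Big(1-\frac1{C_3\Gamma}\Big)(\Delta_t-\eta).
\]
We have $\Delta_0\le9$. Hence, if the algorithm reaches step $t_0$, then $\Delta_{t_0}\le\eta+9/n\le Ct_0\mu$.

Let $\tau$ be the final step. We claim that
\[
\Delta_\tau+D_\tau^2/4\le Ct_0\gamma+C\tau\mu\qquad\text{and}\qquad\Delta_\tau\le Ct_0\gamma-\tau\gamma .
\]
The first inequality is \eqref{key} with $g_\tau\le\gamma$. The second follows from the first if $\tau\le t_0$. Otherwise it follows from $\Delta_\tau\le\Delta_{t_0}-(\tau-t_0)\gamma$. Average the two and substitute into \eqref{risk}. For large enough $C_1=\gamma/\mu$,
\[
\Rc(\hat f)-\Rc(f)\le Ct_0\gamma+C\tau\mu-\tau\gamma/2\le Ct_0\gamma-\tau\gamma/4 .
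\]
Since $t_0\le C(Kb+V)\log^4n$, the right side is at most $n_0/n$. If $f=\E[y\mid x]$, the left side is nonnegative, so $\tau\le Ct_0$. Each iteration adds at most four jumps. \qed

\section{Proof of Theorem \ref{thm:rank}}

We may assume $\|f\|\le2\|y\|\le6$, because otherwise the zero function has smaller risk. Write $f=f_{a^*}$, and let $T$ be its set of nonconstant atoms. Let $e$ range over the elementary vectors supported in $T$. By linear programming duality,
\[
\min\Big\{\sum_e|c_e|(\|f_e\|+\delta):\ \sum_ec_ee=a^*_T\Big\}=\max\big\{\langle\varphi,a^*_T\rangle:\ |\langle\varphi,e\rangle|\le\|f_e\|+\delta\text{ for all }e\big\}.
\]
Theorem \ref{thm:pair}, with $S$ the constant atom and $N=4n$, bounds this by $CR_0$, where $R_0=\sqrt{Kb}\log^{5/4}n+\delta V$. So $f=c_0+\sum_ec_ef_e$ with $\sum_e|c_e|(\|f_e\|+\delta)\le CR_0$. The triangle inequality then gives $|c_0|\le CR_0$.

The atoms in $T$ involve at most $4K$ stumps. With probability $1-4Kn^{-4}$, each of them differs from a stump of $\mathcal D$ on a set of probability at most $4\log n/n\le4\delta^2$. Making these replacements turns $f_e$ into some $\psi_e\in\mathcal D$ with $\|\psi_e-f_e\|\le8\delta$. It turns $f$ into $f'=c_0+\sum_ec_e\psi_e$, with $\E|f'-f|\le8V\delta^2$.

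We have $|\mathcal D|\le(np)^C$. By Bernstein's inequality, with probability $1-n^{-2}$ every $\hat w(\psi)$ is within a constant factor of $\|\psi\|+\delta$. On these events $f'$ is feasible. Moreover each $\psi/\hat w(\psi)$ has $L^2$ norm at most $C$ and supremum norm at most $4/\delta$.

Condition on the first two samples. Let $Z$ be the supremum of $|(P_n-\E)(\ell(g,y)-\ell(0,y))|$ over feasible $g$, and put $q=2\log(np)$. The contraction principle \cite[Theorem 4.12]{LT} says that composing with $4B$-Lipschitz maps that vanish at zero multiplies the $L^q$ norm of a Rademacher supremum by at most $8B$. After symmetrization with independent signs $\epsilon$, it gives
\[
\|Z\|_{L^q}\le CBR\,\Big\|\max_{\psi\in\mathcal D}\frac{|P_n\epsilon\psi|}{\hat w(\psi)}\Big\|_{L^q}\le CBR\,|\mathcal D|^{1/q}\Big(\sqrt{\frac qn}+\frac q{n\delta}\Big)\le CBR\delta .
\]
The middle step is the moment form of Bernstein's inequality. By Markov's inequality, $Z\le CBR\delta$ with probability $1-n^{-2}$. Then
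\[
\E(\hat f-\bar y)^2\le\E\ell(\hat g,y)\le\E\ell(f',y)+2Z\le\E(f-\bar y)^2+32BV\delta^2+2Z .
\]
Finally $V\delta\le R$, and replacing $\bar y$ by $y$ changes each side by at most $1/n$. \qed

\section{Proof of Theorem \ref{thm:low}}

For large $b$ we have $1/b\le\kappa\le1$, so $\beta\in[0,1]$. The covariance of $x$ has unit diagonal. On the support of $v$, it has eigenvalue $\kappa^2$ along $v$ and $\lambda=1+\beta/s\le2$ in the orthogonal directions. Hence $y\sim N(0,1)$, $\E e^{|y|}\le4$ and $\E[yx]=\kappa v/\sqrt2$.

\medskip\noindent{\bf Part (i).} Let $U(z)=\frac1{2b}\sum_{t\in\Gc}\sign(z-t)$ and $f=\sum_jv_jU(x_j)/(\sqrt2\kappa)$. This function has $K$ jumps, each of size at most $1$. The rounding error $r(z)=U(z)-z$ is odd, and $|r(z)|\le1/(2b)+(|z|-4\sqrt{\log b})_+$. So $\E[r^2e^{|r|}]\le C/b^2$ under $N(0,\lambda)$.

Put $W=b\sum_jv_jr(x_j)$, and note that $b|v_j|\le1$. If the $x_j$ were independent $N(0,\lambda)$ variables, we would have $\E e^{\pm W}\le(1+C/s)^s\le C$. On the support of $v$, the true law has density at most $\sqrt\lambda/\kappa\le2b$ relative to this product law. Thus $\E e^{|W|}\le Cb$.

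Let $m=\E[y\mid x]\sim N(0,1/2)$. Then $f-m=W/(\sqrt2\,C_2\log b)$. By Jensen's inequality, $\E e^{2|f-m|}\le1.1$ for large $C_2$. Hence $\Rc(f)=1/2+\|f-m\|^2\le0.55$. By Cauchy--Schwarz, $\E e^{|f|}\le(2e\cdot1.1)^{1/2}\le4$. Under the null law $y$ is independent of $x$, so every risk is at least $1$.

\medskip\noindent{\bf Part (ii).} Put $D=s/b^2$ and $n_1=s/\kappa^2\ge D$. The hypothesis gives $n\le n_1$ for small $c$. Let $h_\alpha$ be the orthonormal Hermite basis under the null law of the $n$ samples. By Cauchy--Schwarz it suffices to show that
\begin{equation}\label{ldlr}
\sum_{|\alpha|\le D}(\E_{\rm planted}h_\alpha)^2\le1+C/s .
\end{equation}

Write $\E_A$ for the expectation over $n$ samples from $N(0,I+A)$. Then $\E_Ah_\alpha$ vanishes for odd $|\alpha|$, and is otherwise a homogeneous polynomial of degree $|\alpha|/2$ in $A$. For small $A,A'$, a Gaussian integral shows that the two likelihood ratios have inner product $\det(I-AA')^{-n/2}$ under the null law. Comparing homogeneous parts gives
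\begin{equation}\label{coef}
\sum_{|\alpha|=2k}\E_Ah_\alpha\,\E_{A'}h_\alpha=[z^k]\exp\Big(\frac n2\sum_{l\ge1}\frac{z^l}l\operatorname{tr}(AA')^l\Big).
\end{equation}
This is a polynomial identity, so it holds for all admissible $A,A'$.

Let $I+A$ and $I+A'$ be the covariances of $(x,y)$ for two independent draws $v,v'$. Suppose their supports share $\omega$ coordinates. The traces in \eqref{coef} do not change if $A$ and $A'$ are restricted to these coordinates and $y$. Each restriction has squared Frobenius norm at most $\nu=\omega^2/s^2+\kappa^2\omega/s$. So $|\operatorname{tr}(AA')^l|\le\nu^l$. For $k\le D/2$, \eqref{coef} is therefore at most
\[
[z^k](1-z\nu)^{-n_1/2}\le\frac{(n_1\nu)^k}{k!}\le\frac{\omega^k(1+\omega/D)^k}{k!}\le e^\omega\frac{\omega^k}{k!}.
\]
Summing over $k$ and averaging over $v,v'$ bounds the left side of \eqref{ldlr} by $\E e^{2\omega}$. Since $\Pr(\omega\ge j)\le(s^2/p)^j\le s^{-j}$, this is at most $1+C/s$. \qed

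\end{document}
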